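\documentclass[11pt,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand\Ic{{\cal I}}
\newcommand\Sc{{\cal S}}
\newcommand\Tc{{\cal T}}
\newcommand\Xc{{\cal X}}
\newcommand\code{{\cal C}}
\newcommand\Xhat{{\hat X}}
\newcommand\E{{\mathbb E}}
\newcommand\ii{{\mathrm i}}
\newcommand\bt{{\mathbf t}}
\newcommand\one{{\mathbf 1}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{On the Memory Needed to Surpass the Gilbert--Varshamov Bound via the Distance Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every distribution on words of length $n$ gives a lower bound on the maximum size of a distance-$d$ code: the reciprocal of the probability that two independent samples are at distance less than $d$. The best distribution gives the exact maximum, and the uniform one gives the Gilbert--Varshamov (GV) bound. We study how much dependence among the components is needed to do better than GV, for the Hamming distance, a fixed alphabet size $Q$ and a fixed relative distance $0<\delta<1-1/Q$. Dependence is measured by the memory of the distribution, the largest mutual information between a prefix and the remaining suffix. For all such $Q$ and $\delta$, we prove that memory at most $cn/\log^{10}n$, with $c=c(Q,\delta)>0$, improves the GV bound by at most a constant factor, although a factor of order $n$ is known to be achievable. In two ranges we determine the constant and the memory threshold. For $Q\ge6$ and $\delta\le1-4/Q$, memory $o(n)$ gains only a factor $1+o(1)$. For $Q=2$ and $\delta\le0.19$, it asymptotically gains no more than a single parity check does. In both ranges, any linear amount of memory gains strictly more. Finally, an example with logarithmic memory shows that the parity check is no longer optimal for $Q=2$ and $\delta>1-1/\sqrt2$.
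\end{abstract}

\section{Introduction}

Let $\Xc$ be an alphabet of $Q$ letters, let $\mu(\cdot,\cdot)$ be the Hamming distance, and let $M_n^\ast(d)$ be the largest size of a code in $\Xc^n$ with minimum distance at least $d$. Chang, Chen, Tan, Wang and Han \cite{CCTWH}, extending results of Motzkin and Straus \cite{MS65} and Korn \cite{Korn} to general alphabets and distances, studied this quantity through the distance spectrum formula
\begin{equation}
M_n^\ast(d)=\max_P L_P(d),\qquad L_P(d)\triangleq\frac1{\Pr[\mu(\Xhat^n,X^n)<d]},\label{eq:formula}
\end{equation}
where $\Xhat^n$ and $X^n$ are independent with law $P$. The uniform law yields the Gilbert--Varshamov (GV) bound
\[
G_n(d)\triangleq\frac{Q^n}{\sum_{w<d}\binom nw(Q-1)^w}.
\]
When $d/n\to\delta\in(0,1-1/Q)$, this is not optimal. Jiang and Vardy \cite{JV} and Vu and Wu \cite{VW} proved that
\begin{equation}
M_n^\ast(d)=\Omega\big(n\,G_n(d)\big),\label{eq:JV}
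\end{equation}
and the same factor has recently been reached by linear codes \cite{YZ,Saglam}. For square prime powers $Q\ge49$ and suitable $\delta$, the gap is exponential \cite{TVZ}. The authors of \cite{CCTWH} observed that independent and identically distributed (i.i.d.) components fall short of \eqref{eq:JV} in the second-order term of the rate. They showed in an example that dependent components can help, and they asked for the structure of good distributions.

This raises a quantitative question. How much dependence must $P$ have before $L_P(d)$ exceeds $G_n(d)$ appreciably? For instance, can a Markov or finite-state source, whose distance spectrum can be computed, recover \eqref{eq:JV} or any unbounded part of it? We measure dependence by the \emph{memory}
\[
\Ic(P)\triangleq\max_{1\le t<n}I(X_1^t;X_{t+1}^n),
\]
which lies between $0$ and $\frac n2\log Q$. We obtain the following results for fixed $Q$ and $\delta$.

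\begin{enumerate}
\item For all $Q\ge2$ and $\delta\in(0,1-1/Q)$, there is $c>0$ such that memory at most $cn/\log^{10}n$ forces $L_P(d)=O(G_n(d))$ (Theorem~\ref{thm:const}). So even a source with $\exp(cn/\log^{10}n)$ states cannot improve the second-order term found in \cite{CCTWH}.
\item If $Q\ge6$ and $\delta\le1-4/Q$, or if $Q=2$ and $\delta\le0.19$, we determine the best bound under memory $o(n)$ up to a factor $1+o(1)$. It is attained by the even-weight code when $Q=2$ and $d$ is even, and by the uniform law otherwise. The condition $o(n)$ cannot be weakened (Theorem~\ref{thm:sharp}).
\item For $Q=2$, some restriction on $\delta$ is necessary in the preceding statement. When $1-1/\sqrt2<\delta<1/2$, $8\mid n$ and $4\mid d$, memory $O(\log n)$ suffices to beat the even-weight code by a constant factor (Theorem~\ref{thm:example}).
\end{enumerate}

The closest earlier work known to us is by Tolhuizen \cite{Tol}. He used the Delsarte inequalities to show that uniform distributions on Cartesian powers of a fixed code do not improve the GV \emph{rate}. The underlying positive definiteness was used by Jelinek \cite{Jel} for the expurgated exponent. Finite-state methods give GV-type rates for constrained systems \cite{KK,MR}. For sets of size $Q^{n-o(n)}$, theorems of Frankl--R\"odl type \cite{FR,KL} count the pairs at a given distance up to a factor $e^{o(n)}$. Waite and Aydin \cite{WA} give a different obstruction to exponential improvements, based on subgraph counts. These results concern exponents, so they cannot separate $G_n(d)$ from $nG_n(d)$. Lafourcade and Vardy \cite{LV} showed that asymptotically good \emph{codes} need exponentially many trellis states. Their argument uses the absence of close pairs, which is not assumed in \eqref{eq:formula}; indeed, the uniform law has memory zero.

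Section~\ref{sec:main} proves the constant-factor bound. Section~\ref{sec:sharp} determines the constant in the ranges above and gives the binary example. Section~\ref{sec:impl} treats particular families of distributions, and Section~\ref{sec:concl} lists what remains open. Three lemmas are proved in the appendices.

\section{Largest Distance Spectrum Bound Attainable under a Memory Constraint}\label{sec:main}

We fix $Q\ge2$ and $\delta\in(0,1-1/Q)$, take $\Xc=\mathbb Z_Q$, and let $d$ be any integer with $|d-n\delta|\le2$. Logarithms are natural. Unless stated otherwise, constants depend only on $Q$ and $\delta$, and $n$ is sufficiently large. Every $o(1)$ is uniform over the distributions under discussion. The quantity of interest is
\[
L_n^\ast(d;m)\triangleq\max\{L_P(d):\Ic(P)\le m\}.
\]
It is at least $G_n(d)$ for every $m\ge0$, and it equals $M_n^\ast(d)$ for $m\ge\frac n2\log Q$.

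\subsection{Spectral Representation of $L_P(d)$}

Write $\mu$ for $\mu(\Xhat^n,X^n)$ and put $A_w\triangleq\Pr[\mu=w]$. Let $B_j$ be the sum of $|\E\, e^{2\pi\ii\langle v,X^n\rangle/Q}|^2$ over the words $v$ of weight $j$. Then $B_0=1$, each $B_j$ is a nonnegative convex function of $P$, and the MacWilliams identity \cite[Ch.~5]{MWS} reads
\begin{equation}
\E[y^\mu]=Q^{-n}\sum_{j=0}^nB_j(1-y)^j(1+(Q-1)y)^{n-j}.\label{eq:MW}
\end{equation}
For $t\ge0$, this becomes
\begin{equation}
\E[e^{-t\mu}]=e^{n\varphi(t)}\sum_jB_j\lambda(t)^j,\quad
\varphi(t)\triangleq\log\frac{1+(Q-1)e^{-t}}Q,\quad
\lambda(t)\triangleq\frac{1-e^{-t}}{1+(Q-1)e^{-t}}.\label{eq:mgf}
\end{equation}
Set
\[
r\triangleq\frac{\delta}{(Q-1)(1-\delta)}\in(0,1),\qquad s\triangleq\log\frac1r,\qquad
\lambda\triangleq\lambda(s),\qquad \kappa\triangleq\frac r{1-r}=\frac\delta{Q-1-Q\delta}.
\]
The strictly convex function $\varphi(t)+t\delta$ is minimized at $t=s$. Its minimum is $-R$, where $R\triangleq D(\delta\|1-1/Q)>0$ is the GV rate.

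Define the tilted spectrum $a_w\triangleq A_wr^we^{-n\varphi(s)}$. Let
\[
\alpha(z)\triangleq1-\kappa(z-1),\qquad\beta(z)\triangleq1+\delta(z-1),
\]
and for $w\in\mathbb Z$ let $\nu_j(w)$ be the coefficient of $z^w$ in $\alpha(z)^j\beta(z)^{n-j}$. Substituting $y=rz$ in \eqref{eq:MW} gives
\begin{equation}
a_w=\sum_{j=0}^nB_j\lambda^j\nu_j(w).\label{eq:expand}
\end{equation}
Here $\nu_0$ is the binomial law with parameters $n$ and $\delta$. In terms of the Krawtchouk polynomials $K_j$, for $0\le w\le n$,
\begin{equation}
\lambda^j\nu_j(w)=\nu_0(w)p_j(w),\qquad p_j(w)\triangleq\frac{K_w(j)}{K_w(0)}=\frac{K_j(w)}{K_j(0)}.\label{eq:kraw}
\end{equation}

By definition, $\Pr[\mu<d]=e^{n\varphi(s)}r^{-d}\sum_{l\ge1}r^la_{d-l}$, and the uniform law has $a_w=\nu_0(w)$. Now $\nu_0(d)=\Theta(n^{-1/2})$, while $\nu_0(d-l)/\nu_0(d)$ is uniformly bounded and tends to $1$ for each fixed $l$. Hence $G_n(d)=\Theta(\sqrt n\,e^{nR})$, and for every $P$,
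\begin{equation}
\frac{G_n(d)}{L_P(d)}=(1+o(1))\,\frac{1-r}r\sum_{l\ge1}r^l\,\frac{a_{d-l}}{\nu_0(d)}.\label{eq:ratio}
\end{equation}
An unbounded gain over the GV bound therefore requires a long gap in the tilted spectrum just below $d$.

\subsection{A Constant-Factor Bound on $L_n^\ast(d;m)$}

\begin{definition}
A distribution is \emph{$\epsilon$-flat} if $\sum_jB_j\lambda^je^{-\epsilon j}\le e^{\epsilon^2n}$.
\end{definition}

Flatness is preserved by increasing $\epsilon$ and by taking mixtures. The first lemma, proved in Appendix~\ref{app:flat}, says that a distribution of small memory that matches the GV bound is flat after a small part is discarded.

\begin{lemma}\label{lem:flat}
There are constants $C_0$ and $k_0$ with the following property. Let $0<\eta\le1/2$, let $n\ge n_0(\eta)$, and let $k$ be an integer with $k_0\le k\le n^{1/10}$. If
\[
\Ic(P)\le\frac{\eta n}{4k^5}\quad\text{and}\quad L_P(d)\ge G_n(d),
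\]
then there is a set $\Sc$ with $P(\Sc)\ge1-\eta$ such that $P_\Sc\triangleq P(\cdot\,|\,\Sc)$ is $C_0k^{-1/2}$-flat. Moreover, $L_P(d)\le(1-\eta)^{-2}L_{P_\Sc}(d)$.
\end{lemma}

The second lemma, proved in Appendix~\ref{app:est}, describes the terms of \eqref{eq:expand}. For small $j$ they are positive and vary slowly near $d$. For large $j$ they have almost no low-frequency content near $d$.

\begin{lemma}\label{lem:est}
There are positive constants $\tau_0,C_1,c_1,\Lambda,\theta_0$ such that the following hold.
\begin{enumerate}
\item Let $1/n\le\tau\le\tau_0$, $j\le\tau n$ and $|w-d|\le\tau n$. Then $p_j(w)>0$,
\[
1\le\frac{p_j(w-1)}{p_j(w)}\le e^{C_1\tau}\quad\text{and}\quad\left|\log\frac{\nu_j(w)}{\nu_j(d)}\right|\le C_1\tau|w-d|.
\]
\item If $j\le\tau_0n$, then $|\nu_j(w)|\le1$ for all $w$.
\item Let $\omega(l)\triangleq e^{-l^2/(4\Lambda n)}$. Uniformly for $0\le j\le n$ and $|\theta|\le\theta_0$,
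\[
\sum_{l\in\mathbb Z}\omega(l)e^{-\ii\theta l}\nu_j(d-l)=O\big(e^{-c_1j^2/n}\big).
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:const}
For every $Q\ge2$ and $\delta\in(0,1-1/Q)$ there are $c,C>0$ such that, for all large $n$,
\[
L_n^\ast\left(d;\frac{cn}{\log^{10}n}\right)\le C\,G_n(d).
\]
\end{theorem}

\begin{IEEEproof}
We build a test function that rules out a long gap for flat distributions, and then apply Lemma~\ref{lem:flat}.

\emph{1) The test function:} Let $\sinc x\triangleq(\sin x)/x$ and $b\triangleq\theta_0/8$. Fix a positive integer $N$ with $\sum_{y\in\mathbb Z}y^2\sinc^4(by)\le N^2/2$, and put
\[
g_0(l)\triangleq\left(1-\frac{(l-N)^2}{N^2}\right)\sinc^4\big(b(l-N)\big).
\]
This sequence is absolutely summable, its sum is at least $1/2$, and $g_0(l)\le\one\{0<l<2N\}$. The function $\sinc(by)$ is the characteristic function of the uniform law on $[-b,b]$, and $y^2\sinc^4(by)=b^{-2}\sin^2(by)\sinc^2(by)$. Hence $g_0$ is the Fourier transform of a fixed finite complex measure on $[-\theta_0/2,\theta_0/2]$.

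We also need exponential decay, which we obtain from a truncated version of Ingham's product \cite{Ingham}:
\[
\Pi(l)\triangleq\prod_{i=1}^n\sinc^2\left(\frac{\zeta l}i\right),\qquad\zeta\triangleq\frac{\theta_0}{8\log n}.
\]
Since $2\zeta\sum_{i\le n}1/i\le\theta_0/2$, this is the characteristic function of a law on $[-\theta_0/2,\theta_0/2]$. We have $0\le\Pi\le1$, and $\Pi(l)\to1$ for fixed $l$. Each factor with $i\le\zeta|l|/e$ is at most $e^{-2}$, so
\begin{equation}
\Pi(l)\le e^{2-\zeta|l|/2}\qquad\text{for }|l|\le n.\label{eq:decay}
\end{equation}
Let $g\triangleq g_0\Pi\omega$ and $S_j\triangleq\sum_lg(l)\nu_j(d-l)$. Because $g(l)\le\one\{0<l<2N\}$ and $a_w\ge0$, \eqref{eq:expand} gives
\begin{equation}
\sum_{l=1}^{2N}a_{d-l}\ge\sum_{j=0}^nB_j\lambda^jS_j.\label{eq:test}
\end{equation}

\emph{2) Estimates for $S_j$:} The sequence $g_0\Pi$ is the Fourier transform of a measure on $[-\theta_0,\theta_0]$ whose total variation is bounded independently of $n$. By part 3 of Lemma~\ref{lem:est},
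\begin{equation}
|S_j|=O\big(e^{-c_1j^2/n}\big)\qquad\text{for all }j.\label{eq:Slarge}
\end{equation}
Now set $\tau\triangleq\zeta/(2C_1)$ and let $j\le\tau n$. For $|l|\le\tau n$, part 1 of Lemma~\ref{lem:est} and \eqref{eq:decay} give
\[
\left|g(l)\frac{\nu_j(d-l)}{\nu_j(d)}\right|\le e^2|g_0(l)|.
\]
Since $\tau\to0$, the expression inside the absolute value tends to $g_0(l)$ for each fixed $l$, uniformly in $j\le\tau n$. By dominated convergence, its sum over $|l|\le\tau n$ is eventually at least $1/4$ for all such $j$. For $|l|>\tau n$ we use $|\nu_j|\le1$ and the decay of $\omega$. Thus
\begin{equation}
S_j\ge\tfrac14\nu_j(d)-O\big(e^{-\tau^2n/(4\Lambda)}\big)\quad\text{and}\quad\nu_j(d)>0\qquad\text{for }j\le\tau n.\label{eq:Ssmall}
\end{equation}

\emph{3) Flat distributions:} Let $c'\triangleq\frac14\min\{1,c_1,1/(4\Lambda)\}$ and $\epsilon\triangleq c'\tau$. An $\epsilon$-flat distribution satisfies
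\[
B_j\lambda^j\le e^{\epsilon^2n+\epsilon j}\le\exp\left(2c'\max\{\tau n,j\}^2/n\right).
\]
In \eqref{eq:test}, apply \eqref{eq:Ssmall} for $j\le\tau n$ and \eqref{eq:Slarge} for $j>\tau n$. Of the positive main terms, keep only the one with $j=0$. This yields
\[
\sum_{l=1}^{2N}a_{d-l}\ge\tfrac14\nu_0(d)-O\big(ne^{-2c'\tau^2n}\big)=\left(\tfrac14-o(1)\right)\nu_0(d).
\]
By \eqref{eq:ratio}, every $\epsilon$-flat distribution has $L_P(d)=O(G_n(d))$.

\emph{4) Distributions of small memory:} We may assume that $L_P(d)\ge G_n(d)$. Apply Lemma~\ref{lem:flat} with $\eta=1/2$ and $k=\lceil(C_0/\epsilon)^2\rceil=\Theta(\log^2n)$. Its hypothesis $\Ic(P)\le n/(8k^5)$ holds if $c$ is small enough. Then $L_P(d)\le4L_{P_\Sc}(d)=O(G_n(d))$.
\end{IEEEproof}

Two remarks relate this theorem to the asymptotic statements in \cite{CCTWH}. First, for $0\le m\le cn/\log^{10}n$ it gives
\[
\frac1n\log L_n^\ast(d;m)=R+\frac{\log n}{2n}+O\left(\frac1n\right).
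\]
This is the expansion obtained for binary i.i.d.\ components in \cite[Eq.~(71)]{CCTWH}. Without a memory constraint, \eqref{eq:JV} raises the coefficient of $(\log n)/n$ to at least $3/2$.

Second, a hypothesis such as small memory is essential to the large deviations argument behind Lemma~\ref{lem:flat}. By \eqref{eq:mgf}, the Chernoff exponent $\sup_{t\ge0}\{-t\delta-\frac1n\log\E[e^{-t\mu}]\}$ is at most $R$ for \emph{every} $P$. Theorem~3 in the arXiv version of \cite{CCTWH} identifies the supremum of this exponent with the largest asymptotic code rate. In view of \cite{TVZ}, that statement cannot hold for all alphabets. We do not use it.

\section{Exact Constant under Sublinear Memory}\label{sec:sharp}

\subsection{Optimality of the Uniform Law and of the Parity Check}

Define
\[
\bar G_n(d)\triangleq\begin{cases}G_{n-1}(d-1),&Q=2\text{ and }d\text{ even};\\G_n(d),&\text{otherwise}.\end{cases}
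\]
Then $\bar G_n(d)=L_U(d)$, where $U$ is uniform on the even-weight code in the first case and on $\Xc^n$ in the second. In both cases $\Ic(U)\le\log2$. The even-weight code has $a_w=2\nu_0(w)\one\{w\text{ even}\}$, so in the first case \eqref{eq:ratio} gives
\begin{equation}
\frac{G_n(d)}{\bar G_n(d)}\to\frac{2r}{1+r}=2\delta.\label{eq:parity}
\end{equation}
In this subsection we assume that
\begin{equation}
Q=2\text{ and }0<\delta\le0.19,\qquad\text{or}\qquad Q\ge6\text{ and }0<\delta\le1-4/Q.\label{eq:range}
\end{equation}
In these ranges the relevant terms of \eqref{eq:expand} are small pointwise, so no test function is needed. The next lemma is proved in Appendix~\ref{app:point}.

\begin{lemma}\label{lem:point}
Assume \eqref{eq:range} and fix $\tau\in(0,1/2)$. There is $c_2=c_2(\tau)>0$ such that $\nu_j(d-l)=O_{\tau,l}(e^{-c_2n})$ for each fixed integer $l$. The bound is uniform over $\tau n\le j\le n$ if $Q\ge6$, and over $\tau n\le j\le n/2$ if $Q=2$.
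\end{lemma}

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:range}. There are $c,C>0$ such that, for every fixed $\iota\in(0,c]$,
\begin{equation}
1+c\iota^2-o(1)\le\frac{L_n^\ast(d;\iota n)}{\bar G_n(d)}\le1+C\iota+o(1).\label{eq:two}
\end{equation}
Consequently, for any sequence $m_n\ge\log2$,
\[
L_n^\ast(d;m_n)=(1+o(1))\,\bar G_n(d)\quad\text{if and only if}\quad m_n=o(n).
\]
\end{theorem}

\begin{IEEEproof}
The last assertion follows from \eqref{eq:two}, monotonicity in $m$, and $L_n^\ast(d;\log2)\ge\bar G_n(d)$. We prove the two sides of \eqref{eq:two} in turn.

\emph{1) Achievability:} Let $P^\ast$ be uniform on a distance-$d$ code of size $M_n^\ast(d)$ inside the support of $U$. (For $Q=2$ and even $d$, replace the last bit of an optimal code by a parity bit.) Put $P=(1-\eta)U+\eta P^\ast$ with $\eta=\iota/\log Q$. Conditioning on the mixture component gives
\[
\Ic(P)\le2\log2+\tfrac12\eta n\log Q\le\iota n.
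\]
The support of $U$ is a group, so each of its points is at distance less than $d$ from a $U$-random point with probability $1/\bar G_n(d)$. Hence, by \eqref{eq:JV},
\[
\frac1{L_P(d)}=\frac{1-\eta^2}{\bar G_n(d)}+\frac{\eta^2}{M_n^\ast(d)}=\frac{1-\eta^2+o(1)}{\bar G_n(d)}.
\]

\emph{2) Converse:} Fix $0<\tau\le\min\{\tau_0,1/4\}$ with $e^{C_1\tau}\le1/r$, and then fix $\epsilon>0$ with $\epsilon^2+\epsilon\le c_2(\tau)/2$. We claim that
\begin{equation}
L_P(d)\le(1+o(1))\,\bar G_n(d)\qquad\text{for every $\epsilon$-flat }P.\label{eq:claim}
\end{equation}
Flatness gives $B_j\lambda^j\le e^{c_2n/2}$ for all $j$. Below, $w=d-l$ with $l$ fixed, and $\bar a_w\triangleq a_w/\nu_0(w)=\sum_jB_jp_j(w)$. By part 1 of Lemma~\ref{lem:est},
\[
f_+(w)\triangleq\sum_{j\le\tau n}B_jp_j(w)\ge1.
\]

If $Q\ge6$, Lemma~\ref{lem:point} gives $\bar a_w=f_+(w)+o(1)\ge1-o(1)$. All terms in \eqref{eq:ratio} are nonnegative, so \eqref{eq:claim} follows.

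Now let $Q=2$. The inequality $\E[(-y)^\mu]\le\E[y^\mu]$ for $0<y<1$, together with \eqref{eq:MW}, shows that
\[
\sum_jB_{n-j}x^j\le\sum_jB_jx^j\qquad\text{for }0<x<1.
\]
Taking $x=\lambda e^{-\epsilon}$ gives $B_{n-j}\lambda^j\le e^{c_2n/2}$ as well. Since $p_{n-j}(w)=(-1)^wp_j(w)$, Lemma~\ref{lem:point} now removes all terms with $\tau n<j<n-\tau n$, and
\[
\bar a_w=f_+(w)+(-1)^wf_-(w)+o(1),\qquad f_-(w)\triangleq\sum_{j\le\tau n}B_{n-j}p_j(w).
\]
Part 1 of Lemma~\ref{lem:est} and the choice of $\tau$ give $f_-(w)\le f_-(w-1)\le f_-(w)/r$. Combining two consecutive distances, and using $\bar a_w\ge0$, we obtain
\begin{align*}
\bar a_w+r\bar a_{w-1}&\ge1+r-o(1)&&\text{for even }w,\\
\bar a_w+r\bar a_{w-1}&\ge r(\bar a_w+\bar a_{w-1})\ge2r-o(1)&&\text{for odd }w.
\end{align*}
Group the terms of \eqref{eq:ratio} in the pairs $l=(1,2),(3,4),\dots$. For odd $d$ the first inequality applies to each pair, and $G_n(d)/L_P(d)\ge1-o(1)$. For even $d$ the second applies, and $G_n(d)/L_P(d)\ge2r/(1+r)-o(1)$. With \eqref{eq:parity}, this proves \eqref{eq:claim}.

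Finally, fix an integer $k\ge k_0$ with $C_0k^{-1/2}\le\epsilon$, and put $\eta=4k^5\iota$. For small $\iota$ we have $\eta\le1/2$. If $\Ic(P)\le\iota n$ and $L_P(d)\ge G_n(d)$, then Lemma~\ref{lem:flat} and \eqref{eq:claim} give
\[
L_P(d)\le(1-\eta)^{-2}(1+o(1))\,\bar G_n(d)\le(1+6\eta+o(1))\,\bar G_n(d).
\]
\end{IEEEproof}

The use of two consecutive distances to cancel a parity effect also appears in work of Benabbas, Hatami and Magen; see \cite[Sec.~1.2]{Pol}.

\subsection{Failure of the Parity Check to Be Optimal at Larger Distances}

\begin{theorem}\label{thm:example}
Let $Q=2$ and $1-1/\sqrt2<\delta<1/2$. There is a constant $C$ such that, for $8\mid n$ and $4\mid d$,
\[
L_n^\ast(d;C\log n)\ge\left(\frac{\delta^2+(1-\delta)^2}{2\delta^2}-o(1)\right)\bar G_n(d).
\]
\end{theorem}

The constant factor exceeds $1$ throughout this range. At $\delta=0.3$ it is $29/9$.

\begin{IEEEproof}
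Let $\varrho\triangleq\max\{\sqrt2(1-\delta),|\beta(e^{\ii\pi/4})|\}<1$. Split the coordinates into consecutive blocks whose lengths $m$ are multiples of $8$, are $O(\log n)$, and satisfy $\varrho^m\le n^{-3}$. On each block choose a doubly even self-dual code, uniformly and independently. Let $P$ be uniform on the product of these codes. A cut splits at most one block, so $\Ic(P)=O(\log n)$.

A word of length $m$ whose weight is divisible by $4$, other than the two constant words, lies in the random code with probability $1/(2^{m/2-2}+1)$ \cite{MST}. Also $e^{-\varphi(s)}=2(1-\delta)$. Hence the mean of $\sum_wa_wz^w$ over the choice of codes is bounded, coefficient by coefficient, by the product over the blocks of
\[
F_m(z)\triangleq\big(\sqrt2(1-\delta)\big)^m(1+z^m)+\sum_{v=0}^3\beta(\ii^vz)^m.
\]
For $|z|=1$, choose $v_0$ with $|\arg(\ii^{v_0}z)|\le\pi/4$. Then $|\beta(\ii^{v_0}z)|\le1$, and $|\beta(\ii^vz)|\le\varrho$ for $v\ne v_0$. So $F_m(z)=\beta(\ii^{v_0}z)^m+O(n^{-3})$, and the product over the blocks equals
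\[
\beta(\ii^{v_0}z)^n+O(n^{-2})=\sum_{v=0}^3\beta(\ii^vz)^n+O(n^{-2})
\]
uniformly on the unit circle. By Cauchy's formula, the mean of $a_w$ is at most $4\nu_0(w)\one\{4\mid w\}+O(n^{-2})$. Thus, by \eqref{eq:ratio}, some choice of codes has
\[
\frac{G_n(d)}{L_P(d)}\le\frac{1-r}r\cdot\frac{4r^4}{1-r^4}+o(1)=\frac{2r}{1+r}\cdot\frac{2r^2}{1+r^2}+o(1).
\]
The theorem follows from \eqref{eq:parity} and $r=\delta/(1-\delta)$.
\end{IEEEproof}

\section{Implications for the Choice of Codeword Distribution}\label{sec:impl}

Permuting the coordinates does not change $L_P(d)$. Theorems~\ref{thm:const} and~\ref{thm:sharp} therefore give the following property of good distributions.

\begin{corollary}
Let $P_n$ be distributions with $L_{P_n}(d)/G_n(d)\to\infty$, for example optimizers of \eqref{eq:formula}. Then, under every ordering of the coordinates, $\Ic(P_n)=\Omega(n/\log^{10}n)$. If \eqref{eq:range} holds, then $\Ic(P_n)=\Theta(n)$ under every ordering.
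\end{corollary}

\begin{example}[Finite-state sources]
Suppose that $X^n$ is emitted by a hidden Markov source with at most $W$ states, whose transition law may depend on time and on $n$. The state separates the past from the future, so $\Ic(P)\le\log W$. Hence $L_P(d)=O(G_n(d))$ whenever $\log W\le cn/\log^{10}n$. Under \eqref{eq:range}, a gain of any fixed factor greater than $1$ over $\bar G_n(d)$ requires $e^{\Omega(n)}$ states.
\end{example}

\begin{example}[Stationary sources]
Let $X_1,X_2,\dots$ be any stationary process, with entropy rate $\bar H$. Then $H(X_1^t)=t\bar H+e_t$ with $0\le e_t=o(t)$. Since $I(X_1^t;X_{t+1}^n)=e_t+e_{n-t}-e_n$, the memory is $o(n)$. Under \eqref{eq:range}, it follows that $L_P(d)\le(1+o(1))\bar G_n(d)$, with a rate of convergence that depends on the process. No ergodicity or mixing assumption is needed.
\end{example}

\begin{example}[Large sets]
Every distribution satisfies $\Ic(P)\le n\log Q-H(X^n)$. So, under \eqref{eq:range}, any set $\Sc\subseteq\Xc^n$ of size $Q^{n-o(n)}$ contains at least $(1-o(1))|\Sc|^2/\bar G_n(d)$ ordered pairs at distance less than $d$. The support of $U$ shows that the constant is best possible.
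\end{example}

\begin{example}[The Caro--Wei refinement]
For a fixed code $\code\subseteq\Xc^m$ and $n=mN$, Tolhuizen \cite{Tol} also considered the stronger bound
\[
M_n^\ast(d)\ge\sum_{x\in\code^N}\frac1{|\{y\in\code^N:\mu(x,y)<d\}|},
\]
and left undecided whether it can improve the GV rate. It cannot, for any $Q$ and $\delta\in(0,1-1/Q)$. Split $\code^N$ into at most $(N+1)^{|\code|}$ classes according to how often each word of $\code$ occurs. Permutations of the $N$ blocks act transitively on each class. Restricting $y$ to the class of $x$ therefore shows that a class contributes at most $L_P(d)$, where $P$ is uniform on that class. The composition of the completed blocks and the value of the current block separate the past from the future, so $\Ic(P)=O_\code(\log n)$. By Theorem~\ref{thm:const}, the sum is $O((N+1)^{|\code|}G_n(d))$.
\end{example}

\section{Conclusion and Future Work}\label{sec:concl}

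For the Hamming distance at a fixed relative distance, the formula \eqref{eq:formula} improves the GV bound by an unbounded factor only through distributions of nearly linear memory. In the ranges \eqref{eq:range}, the threshold is exactly linear, and the best bound below it is known up to a factor $1+o(1)$. Two questions are not settled here.
\begin{itemize}
\item Does Theorem~\ref{thm:const} hold with memory $cn$ for all $Q$ and $\delta$? We have not tried to optimize the exponent $10$.
\item What is the best constant outside \eqref{eq:range}? We have not determined it for $Q\in\{3,4,5\}$. For $Q=2$, we do not know whether the parity check remains optimal when $0.19<\delta\le1-1/\sqrt2$.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

Split the coordinates into $k$ consecutive blocks of lengths $n_i\le2n/k$. Write $x_{(i)}$ for the $i$th block of a word $x$, and $\mu_i$ for the distance within that block. We cut $P$ into cells on which the $\mu_i$ behave like independent variables at the exponential scale. We then show that the Chernoff bound is nearly tight on each cell, which forces flatness. Put
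\[
\Delta\triangleq n/k^4,\qquad h\triangleq k^{-2},\qquad T\triangleq\lceil2(\log Q)/\delta\rceil,\qquad\Tc\triangleq\{0,h,2h,\dots,T+1\}.
\]
Implied constants below do not depend on $k$ or $\eta$.

\emph{1) Comparison with a product law:} Let $P_i$ be the law of $X_{(i)}$, and let $\bar P\triangleq\prod_iP_i$. By the chain rule,
\[
D(P\|\bar P)=\sum_{i=2}^kI(X_{(1)},\dots,X_{(i-1)};X_{(i)})\le k\,\Ic(P)\le\eta\Delta/4.
\]
The negative part of $\log(P/\bar P)$ has $P$-mean at most $1$. By Markov's inequality, the set
\[
\Sc_0\triangleq\{x:0<P(x)\le e^\Delta\bar P(x)\}
\]
has $P(\Sc_0)\ge1-\eta/4-1/\Delta\ge1-\eta/2$.

\emph{2) Scaled kernels:} For each $i$ and each $t\in\Tc$, there is a positive function $f=f_{i,t}$ on the support of $P_i$ such that
\begin{equation}
\sum_yP_i(y)f(x)f(y)e^{-t\mu(x,y)}=1\qquad\text{for all $x$ in that support}.\label{eq:sink}
\end{equation}
This is Sinkhorn scaling \cite{Sink}. To see it directly, take $f=e^u$, where $u$ minimizes
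\[
\tfrac12\sum_{x,y}P_i(x)P_i(y)e^{u(x)+u(y)-t\mu(x,y)}-\sum_xP_i(x)u(x).
\]
The diagonal terms make this function coercive, and \eqref{eq:sink} is its stationarity condition. If $\bar f$ is the $P_i$-mean of $f$, then \eqref{eq:sink} gives $1\le f(x)\bar f\le e^{tn}$. Averaging gives $1\le\bar f^2\le e^{tn}$, and hence $|\log f_{i,t}|\le tn$. In particular, $f_{i,0}=1$.

For $\bt\in\Tc^k$, define a kernel on the support of $\bar P$ by
\[
\Gamma_\bt(x,y)\triangleq\prod_{i=1}^kf_{i,t_i}(x_{(i)})f_{i,t_i}(y_{(i)})e^{-t_i\mu_i(x,y)}.
\]
It is positive semidefinite, because the one-letter matrix $(e^{-t\one\{a\ne b\}})_{a,b}$ is so for $t\ge0$. By \eqref{eq:sink}, it fixes the constant function $1$ as an operator on $L^2(\bar P)$. Therefore every distribution $P'\le e^{2\Delta}\bar P$ satisfies
\begin{equation}
1\le\sum_{x,y}P'(x)P'(y)\Gamma_\bt(x,y)\le e^{2\Delta}.\label{eq:kernel}
\end{equation}
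For the lower bound, note that with $\xi=P'/\bar P$ the sum equals $1+\langle\xi-1,\Gamma_\bt(\xi-1)\rangle$. For the upper bound, replace $P'(y)$ by $e^{2\Delta}\bar P(y)$.

\emph{3) Cells:} Partition $\Sc_0$ according to the values of $\lfloor k\log f_{i,t}(x_{(i)})\rfloor$ for all $i\le k$ and $t\in\Tc$. There are at most $\exp(O(k^3\log n))$ cells. Since $k\le n^{1/10}$, the cells of probability less than $e^{-\Delta}$ have total probability at most $\eta/2$. Let $\Sc$ be the union of the other cells. Then $P(\Sc)\ge1-\eta$, and $P\ge(1-\eta)P_\Sc$ gives $L_P(d)\le(1-\eta)^{-2}L_{P_\Sc}(d)$.

Mixtures preserve flatness, so it suffices to prove flatness of the law $P'$ of $X^n$ conditioned on one retained cell. From now on, probabilities and the numbers $B_j$ refer to $P'$. We have $P'\le e^\Delta P$ and $P'\le e^{2\Delta}\bar P$. The first inequality gives
\begin{equation}
\Pr[\mu<d]\le e^{2\Delta}/G_n(d)\le e^{2\Delta-nR}.\label{eq:cell}
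\end{equation}
Define
\[
\Phi(\bt)\triangleq\log\E\big[e^{-\sum_it_i\mu_i}\big],\qquad\phi_i(t)\triangleq\log\E[e^{-t\mu_i}].
\]
Fix a point $x^\circ$ of the cell. The sum $\sum_i\log f_{i,t_i}(x_{(i)})$ varies by at most $1$ over the cell, so \eqref{eq:kernel} implies
\[
\Big|\Phi(\bt)+2\sum_i\log f_{i,t_i}(x^\circ_{(i)})\Big|\le2\Delta+2.
\]
Apply this to $\bt$, and also to each of the $k$ vectors obtained by keeping one entry of $\bt$ and setting the others to zero. Subtracting, we get
\begin{equation}
\Phi(\bt)=\sum_i\phi_i(t_i)+O(k\Delta)\qquad\text{for all }\bt\in\Tc^k.\label{eq:add}
\end{equation}
Note that $k\Delta=hn/k$.

\emph{4) Tilting one block at a time:} Put $m_i(t)\triangleq(\phi_i(t)-\phi_i(t+h))/h$. This is nonincreasing in $t$ and lies in $[0,n_i]$. Call an interior point $t$ of $\Tc$ \emph{regular} if
\[
\sum_i\big(m_i(t-h)-m_i(t)\big)\le n/k.
\]
The left sides are nonnegative and their sum over $t$ is at most $n$, so fewer than $k$ interior points are irregular. Hence the regular points $u_1<\dots<u_J$ satisfy $u_1\le1/k$, $u_{a+1}-u_a\le1/k$ and $u_J\ge T$.

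Form a chain of vectors from $u_1\one$ to $u_J\one$, where $\one=(1,\dots,1)$, passing from $u_a\one$ to $u_{a+1}\one$ by changing one entry at a time. Let $m(\bt)\triangleq\sum_im_i(t_i)$. It changes by at most $2n/k$ at each step of the chain. The entries of a vector $\bt$ in the chain take at most two values, both regular, so $0\le m(\bt-h\one)-m(\bt)\le2n/k$. With \eqref{eq:add}, this gives
\[
\Phi(\bt\mp h\one)-\Phi(\bt)=\pm h\,m(\bt)+O(hn/k).
\]
The left side is the logarithm of the mean of $e^{\pm h\mu}$ under the tilted law, which has density $e^{-\sum_it_i\mu_i-\Phi(\bt)}$ with respect to $P'\times P'$. Since $hn/k\ge1$, Markov's inequality gives a constant $C_2$ such that, with $V\triangleq C_2n/k$, the event $|\mu-m(\bt)|\le V$ has tilted probability at least $1/2$.

Let $t\triangleq\min_it_i$. On this event $\sum_it_i\mu_i\ge t(m(\bt)-V)$. Also $\Phi(\bt)\ge\Phi(t\one)-n/k$. Undoing the tilt, we obtain
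\begin{equation}
\log\Pr[\mu\le m(\bt)+V]\ge\Phi(t\one)+t\,m(\bt)-O(n/k).\label{eq:untilt}
\end{equation}

At the start of the chain $t\le1/k$, so the right side of \eqref{eq:untilt} is at least $-O(n/k)$. If $k_0$ is large, \eqref{eq:cell} then forces $m(\bt)+V\ge d$. At the end of the chain $t\ge T$, and $\Phi(t\one)\ge-n\log Q$ by \eqref{eq:mgf}. As the left side of \eqref{eq:untilt} is at most zero, $m(\bt)\le n\delta/2+O(n/k)$, and so $m(\bt)+V<d$.

Take the first vector in the chain with $m(\bt)+V<d$. It has $m(\bt)\ge n\delta-O(n/k)$. Combining \eqref{eq:untilt}, \eqref{eq:cell} and \eqref{eq:mgf} for this vector gives
\[
n\big(\varphi(t)+t\delta+R\big)+\log\sum_jB_j\lambda(t)^j\le O(n/k).
\]
Both terms on the left are nonnegative, so each is $O(n/k)$. The interval $[0,T+1]$ contains $s$, because $s\delta=-R-\varphi(s)\le\log Q$, and $\varphi''$ is bounded below by a positive constant on it. The bound on the first term thus gives $|t-s|=O(k^{-1/2})$, and so $\lambda(t)\ge\lambda e^{-O(k^{-1/2})}$ for $k\ge k_0$. The bound on the second term now says that $P'$ is $C_0k^{-1/2}$-flat for a suitable $C_0$.\hfill$\blacksquare$

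\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

\emph{1) Part 1:} The Krawtchouk recurrence \cite[Ch.~5]{MWS} is
\[
(i+1)K_{i+1}(w)=\big((Q-1)(n-i)+i-Qw\big)K_i(w)-(Q-1)(n-i+1)K_{i-1}(w).
\]
It shows that the zeros $\xi_1,\dots,\xi_j$ of $K_j$ are the eigenvalues of a symmetric tridiagonal matrix with diagonal entries $((Q-1)(n-i)+i)/Q$ for $0\le i<j$, and off-diagonal entries $\sqrt{(Q-1)i(n-i+1)}/Q\le\sqrt{jn}/2$ for $1\le i<j$. By Gershgorin's theorem,
\[
\xi_i\ge(1-1/Q)n-j-\sqrt{jn}.
\]
For small $\tau_0$, we therefore have $\xi_i-w=\Omega(n)$ in the stated range. Hence $p_j(w)=\prod_i(1-w/\xi_i)$ is positive, and
\[
\frac{p_j(w-1)}{p_j(w)}=\prod_{i=1}^j\left(1+\frac1{\xi_i-w}\right)\in\big[1,e^{O(\tau)}\big].
\]
In the same range,
\[
\frac{\nu_0(w-1)}{\nu_0(w)}=\frac{w(1-\delta)}{(n-w+1)\delta}=e^{O(\tau)}.
\]
Multiplying these ratios and using \eqref{eq:kraw} proves part 1.

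\emph{2) Part 2:} Put
\[
x\triangleq j/n,\quad\gamma\triangleq\delta+\kappa,\quad\sigma\triangleq\delta(1-\delta)+\kappa(1+\kappa),\quad x_1\triangleq\delta(1-\delta)/\sigma.
\]
For real $a$ we have $|1+a(z-1)|^2=1+a(|z|^2-1)-a(1-a)|z-1|^2$. Therefore
\[
x|\alpha(z)|^2+(1-x)|\beta(z)|^2=1+(\delta-\gamma x)(|z|^2-1)+\sigma(x-x_1)|z-1|^2.
\]
Let $z=e^{u+\ii\psi}$ with $0\le u\le1$ and $\psi\in\mathbb R$. Then $|z|^2-1=2u+O(u^2)$ and $|z-1|^2=O(u^2+\psi^2)$. Using $\log y\le y-1$, we find a constant $C_3\ge\gamma$ such that
\begin{equation}
|\alpha(z)|^j|\beta(z)|^{n-j}|z|^{-n\delta}\le\exp\Big(n\big[-\gamma xu+C_3u^2+C_3\psi^2\one\{x>x_1\}\big]\Big).\label{eq:key}
\end{equation}
If $\tau_0\le x_1$, part 2 follows from Cauchy's formula with $u=0$. For later use, the choice $u=\gamma x/(2C_3)$ gives
\begin{equation}
|\nu_j(w)|\le e^{|w-n\delta|}\,e^{-n\gamma^2x^2/(4C_3)}\qquad\text{for }x\le x_1.\label{eq:smallx}
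\end{equation}

\emph{3) Part 3:} Set $\Lambda\triangleq2C_3+1$. For every real $u$, a Gaussian integral gives
\[
\omega(l)=\sqrt{\frac{\Lambda n}\pi}\int_{\mathbb R}e^{\Lambda n(u+\ii y)^2-(u+\ii y)l}\,\mathrm dy.
\]
With $z=e^{u+\ii(y+\theta)}$, the sum in part 3 therefore equals
\[
\sqrt{\frac{\Lambda n}\pi}\int_{\mathbb R}e^{\Lambda n(u+\ii y)^2}\alpha(z)^j\beta(z)^{n-j}z^{-d}\,\mathrm dy.
\]
Choose
\[
u=\frac{\gamma x}{2(\Lambda+C_3)},\qquad c_1=\frac{\gamma^2}{8(\Lambda+C_3)},\qquad\theta_0=x_1\sqrt{\frac{c_1}{2C_3}}.
\]
By \eqref{eq:key} and $(y+\theta)^2\le2y^2+2\theta_0^2$, the modulus of the integrand is at most
\[
e^2\exp\Big(n\big[-2c_1x^2-y^2+c_1x_1^2\one\{x>x_1\}\big]\Big)\le e^2e^{-nc_1x^2}e^{-ny^2}.
\]
Integrating over $y$ proves part 3.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:point}}\label{app:point}

We keep the notation $x$, $\gamma$ and $x_1$ of Appendix~\ref{app:est}.

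\emph{1) The case $Q\ge6$:} We first find $\rho>1$ with
\begin{equation}
\max\{|\alpha(-\rho)|,|\beta(-\rho)|\}<\rho^\delta.\label{eq:rho}
\end{equation}
If $\delta\le1/3$, take $\rho=5$. Then $|\beta(-5)|=|1-6\delta|\le1$ and $\alpha(-5)=1+6\kappa\le5/(5-6\delta)$. The function $\delta\log5+\log(1-6\delta/5)$ is concave and vanishes at $0$. It is positive at $1/3$, since $5>(5/3)^3$. This gives \eqref{eq:rho}.

If $1/3<\delta\le1-4/Q$, take $\rho=3/\delta-1$. Here $\kappa\le\delta/3$, so $0<\alpha(-\rho)\le2$ and $\beta(-\rho)=-2$. The function $\delta\log(3/\delta-1)$ is strictly concave and equals $\log2$ at $\delta=1/3$ and at $\delta=1$. Again \eqref{eq:rho} follows.

Let $\cal O$ be the circle with diameter $[-\rho,1]$. On it, $|z|^2=\rho+(1-\rho)\operatorname{Re}z$. So $|\alpha(z)|^2$ and $|\beta(z)|^2$ are affine functions of $|z|^2\in[1,\rho^2]$, and both equal $1$ at $z=1$. By \eqref{eq:rho} and the concavity of $y\mapsto y^\delta$,
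\begin{equation}
\max\{|\alpha(z)|,|\beta(z)|\}<|z|^\delta\qquad\text{for }z\in{\cal O}\setminus\{1\}.\label{eq:circle}
\end{equation}
Put $E_x(z)\triangleq|\alpha(z)|^x|\beta(z)|^{1-x}|z|^{-\delta}$, so that $E_x\le1$ on $\cal O$. The derivative of $\log E_x(e^uz)$ in $u$, at $u=0$ and $z=1$, is $-\gamma x$. By continuity, this derivative is at most $-\gamma\tau/2$ for all $x\in[\tau,1]$, all small $u\ge0$, and all $z$ in some open arc of $\cal O$ around $1$. Outside that arc, \eqref{eq:circle} holds with a uniform margin, which survives a small dilation. Hence there are $u,c_2>0$ such that $E_x\le e^{-c_2}$ on $e^u{\cal O}$ for all $x\in[\tau,1]$. This circle encloses the origin, and Cauchy's formula on it gives $\nu_j(d-l)=O_{\tau,l}(e^{-c_2n})$.

\emph{2) The case $Q=2$:} Here $\lambda=1-2\delta$ and $x_1=\lambda^2/(1+\lambda^2)<1/2$. The range $\tau\le x\le x_1$ is covered by \eqref{eq:smallx}. For $x_1\le x\le1/2$ we use a convexity argument like that in Polyanskiy's comparison of spherical and Bernoulli averages \cite[Lemma~2.4]{Pol}.

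The orthogonality relation $\sum_j\binom njK_w(j)^2=2^n\binom nw$ gives
\[
p_j(w)^2\le\frac{2^n}{\binom nj\binom nw}.
\]
Let $H_{\rm b}$ be the binary entropy function. By \eqref{eq:kraw} and $\nu_0\le1$,
\[
\nu_j(d-l)^2\le e^{n\Psi(x)+O_l(\log n)},\qquad\Psi(x)\triangleq\log2-H_{\rm b}(x)-H_{\rm b}(\delta)-2x\log\lambda.
\]
As $\Psi$ is convex, it suffices to show that it is negative at $x_1$ and at $1/2$. First,
\[
\Psi(x_1)=-\log\big(\delta^2+(1-\delta)^2\big)-H_{\rm b}(\delta)<0
\]
by Jensen's inequality. Second, $-\Psi(1/2)=H_{\rm b}(\delta)+\log(1-2\delta)$ is concave in $\delta$ and vanishes at $0$. It is positive at $0.19$, because $H_{\rm b}(0.19)>0.486$ and $\log0.62>-0.479$. It is therefore positive on $(0,0.19]$.\hfill$\blacksquare$

\end{document}
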